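# The Cost of Centering Nonnegative Data in Quantum Principal Component Analysis without Controlled State Preparation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum principal component analysis (QPCA) finds the leading eigenvector of a gapped density matrix from a number of copies that is independent of the dimension $n$. A dataset must first be centered, and a recent proposal does this with controlled state preparation. We determine the cost of centering without the control, for amplitude-encoded data with nonnegative entries. Suppose the covariance matrix has largest eigenvalue at least $\lambda\le 1/4$ and gap at least $\gamma\le\lambda/2$, and the principal component is wanted with infidelity $\epsilon^2$, where $\epsilon\le 1/100$. Once $n$ exceeds a fixed polynomial in $1/\gamma$ and $1/\epsilon$, the worst-case cost is $\Theta(n^{1/3}/(\lambda\epsilon^2))$ copies of the data states, or $\Theta(n^{1/5}/(\lambda\epsilon^2))$ uncontrolled black-box queries to the preparation unitaries and their inverses. At constant gap and accuracy, we also find the optimal tradeoff between copies and queries. Its lower bound holds already for two data points, both for estimating one observable in the principal component and for block encoding the covariance matrix.

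## I. Introduction

Lloyd, Mohseni and Rebentrost [2] showed that copies of a state $\rho$ can be used to extract the dominant eigenvectors of $\rho$, at a cost in copies that does not grow with the dimension. To analyze a dataset in this way, one needs a state that represents its covariance matrix. Gordon, Cerezo, Cincio and Coles [3] observed that a randomly chosen amplitude-encoded data point supplies the *uncentered* second moment. The centroid is missing, because it depends on the global phases of the data states.

Nghiem [1] contributed to both steps. That work gives a new copy-based QPCA algorithm, again with a stated cost independent of the dimension. It also restores the centroid, by forming a linear combination of the unitaries that prepare the data. These two parts use different resources: the first needs only copies, while the second needs *controlled* unitaries. Other centering procedures also rely on coherent access to the dataset [4, 5]. This leads us to ask how far the centering step of [1] can be improved. Can it be carried out with copies alone, or at least with uncontrolled unitaries?

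For data of arbitrary sign it cannot, since the datasets $\{x,y\}$ and $\{x,-y\}$ then look identical. However, many datasets are nonnegative, including images, histograms and word counts. A nonnegative unit vector is determined by its density matrix, so no information is lost, and the question becomes one of cost.

We answer it for nonnegative data in dimension $n$. Let the covariance matrix have largest eigenvalue at least $\lambda$ and gap at least $\gamma$. Up to an additive $\mathrm{poly}(1/\gamma,1/\epsilon)$, its principal component can be prepared with infidelity $\epsilon^2$ from

$$
\mathcal O\Big(\frac{n^{1/3}}{\lambda\epsilon^2}\Big)\ \text{copies}\qquad\text{or}\qquad \mathcal O\Big(\frac{n^{1/5}}{\lambda\epsilon^2}\Big)\ \text{uncontrolled queries}.
$$

Both bounds are optimal up to constant factors when $\lambda\le1/4$, $\gamma\le\lambda/2$, $\epsilon\le1/100$ and $n$ exceeds a fixed polynomial in $1/(\gamma\epsilon)$. Thus, removing the control makes centering exponentially expensive in the number of qubits, although it remains much cheaper than tomography. These are black-box statements. They do not contradict [1], and they do not apply when circuits for the data are known, because a known circuit can be controlled gate by gate.

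Section II reviews earlier work and fixes the model. Section III gives the algorithm, and Section IV the matching lower bounds. Section V treats the tradeoff between copies and queries, derives its consequence for covariance matrix preparation, and compares the access models. Section VI concludes. The standard tools that we use are stated in the Appendix.

## II. Review of Centering and Previous Work

Let $x^1,\dots,x^N\in\mathbb R^n$ be unit vectors with nonnegative entries and known probabilities $p^i$. We identify a vector $x$ with the state $|x\rangle$. The centroid, the ensemble state and the covariance matrix are

$$
\mu=\sum_i p^i x^i,\qquad \bar\rho=\sum_i p^i|x^i\rangle\langle x^i|,\qquad C=\bar\rho-\mu\mu^\dagger .
$$

Let $r_1>r_2$ be the two largest eigenvalues of $C$, and let $v$ be a real unit eigenvector for $r_1$.

**Definition 1 (Centered PCA).** *Let $0<\gamma\le\lambda\le1$ and $0<\epsilon<1$. Given a nonnegative dataset with $r_1\ge\lambda$ and $r_1-r_2\ge\gamma$, output a state $\omega$ with $\langle v|\omega|v\rangle\ge1-\epsilon^2$.*

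We consider two resources.

- **Copies.** The algorithm names an index $i$ and receives $|x^i\rangle$.
- **Uncontrolled queries.** The algorithm names $i$ and applies $U_i$ or $U_i^\dagger$, where $U_i|0\rangle=|x^i\rangle$. It must work for every such choice of unitaries. In particular, one query yields one copy.

The requests may depend on earlier measurement outcomes. They are classical, since a superposition of indices would itself be a controlled query. Memory and all other operations are free. The cost is the maximum number of requests, and $N$ is arbitrary.

The protocol of [1] block encodes $\sum_ip^iU_i$, whose first column is $\mu$, and from it obtains a block encoding of $\frac\pi8C$. This linear combination is where control enters. Tang and Wright [8] showed that controls can be removed at the price of a random global phase on each unitary, but such phases change $\mu$.

Centering is therefore related to superposing unknown states. That task is impossible in general [6, 7], and becomes possible given a reference state that overlaps the inputs [6]. Kimmel et al. [9] add two states using a number of copies that grows as the inverse squared overlap. Every nonnegative state has overlap at least $n^{-1/2}$ with the uniform superposition. With this reference, one pays order $n$ in copies, or order $\sqrt n$ in queries by amplitude amplification.

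The closest lower bounds concern the uniform superposition over a set of unknown size $s$. Estimating $s$ takes order $\min\{\sqrt s,n/s\}$ copies, or order $\min\{s^{1/3},\sqrt{n/s}\}$ preparations and reflections [10, 11]. The first scale also governs the pseudorandomness of such states [12, 13]. Maximizing over $s$ gives the exponents $1/3$ and $1/5$, and our problem has the same two competing mechanisms. However, counting is insensitive to global phase and stays hard with controlled access, whereas centering becomes easy. Its lower bounds, including their dependence on $\lambda$ and $\epsilon$, need separate proofs. We adapt the recording technique of Zhandry [14] and the Laurent polynomial method of Aaronson, Kothari, Kretschmer and Thaler [10].

## III. Quantum Algorithm for Centered Principal Component Analysis

The algorithm first writes $v$ as a known linear combination of data points. It then prepares this combination through many small rotations.

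### A. Finding the coefficients

This step is kernel PCA [15], and its cost is independent of $n$. Put $\delta=c\,\epsilon\gamma^{3/2}$ for a small absolute constant $c$. Draw $N'=\lceil 18/(\delta\epsilon)^2\rceil$ independent data points $y_l$. Let $Y$ have columns $y_l/\sqrt{N'}$, and let $P$ project $\mathbb R^{N'}$ onto the complement of the all-ones vector. The empirical covariance matrix is $C'=YPY^\dagger$.

The empirical first and second moments each have mean squared error at most $1/N'$, so $\mathbb E\|C'-C\|_F^2\le9/N'$. Hence $\|C'-C\|\le\delta$, except with probability $\epsilon^2/2$.

Swap tests estimate all squared overlaps $\langle y_l|y_{l'}\rangle^2$ to within $\delta^2$, with total failure probability $\epsilon^2/2$. The overlaps are nonnegative, so taking square roots estimates them to within $\delta$. This gives a real symmetric matrix $\hat G$ within $\delta$ of $G=PY^\dagger YP$ in operator norm.

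Let $\hat r$ be the largest eigenvalue of $\hat G$, with real unit eigenvector $\beta$. Since $G$ and $C'$ have the same nonzero eigenvalues, $|\hat r-r_1|\le2\delta$, and so $\hat r\ge\lambda/2$. Define $\tilde v=YP\beta/\sqrt{\hat r}$. Its coefficients on the data points are known, and their $\ell_1$ norm is at most $1/\sqrt{\hat r}$. Moreover,

$$
\|\tilde v\|^2=\frac{\beta^\dagger G\beta}{\hat r}=1+\mathcal O(\delta/\lambda),\qquad (C'-\hat r)\tilde v=\frac{YP(G-\hat G)\beta}{\sqrt{\hat r}} .
$$

As $\|Y\|\le1$, it follows that $\|(C-r_1)\tilde v\|=\mathcal O(\delta/\sqrt\lambda)$. The part of $\tilde v$ orthogonal to $v$ thus has norm $\mathcal O(\delta/(\gamma\sqrt\lambda))=\mathcal O(c\epsilon)$. Choosing the sign of $v$ suitably, we obtain the following.

**Lemma 1 (Coefficients).** *From $\mathrm{poly}(1/\gamma,1/\epsilon)$ copies one can compute real numbers $\alpha_i$ such that, with probability at least $1-\epsilon^2$, the vector $\tilde v=\sum_i\alpha_ix^i$ satisfies $\|\tilde v-v\|\le\epsilon$ and $\sum_i|\alpha_i|\le\sqrt{2/\lambda}$.*

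### B. Finding a phase reference

Let $y$ be a nonnegative unit vector. Measure $k$ copies in the computational basis, and let $D$ be the set of outcomes. Let $\chi$ be the normalization of

$$
|+\rangle+\frac1{\sqrt k}\sum_{j\in D}|j\rangle ,
$$

where $|+\rangle$ is the uniform superposition. The displayed vector has norm at most $2$, and both of its terms have nonnegative overlap with $y$.

Call a coordinate heavy if $y_j\ge(nk)^{-1/4}$. Suppose first that the other coordinates carry at least half of the squared norm. Then $\sum_jy_j\ge\frac12(nk)^{1/4}$, so $\langle+|y\rangle\ge\frac12(k/n)^{1/4}$.

Otherwise, reveal the outcomes one at a time. As long as the amplitudes of the coordinates seen sum to less than $1/2$, those coordinates carry probability less than $1/4$. The next outcome is then a new heavy coordinate with probability at least $1/4$. By the Chernoff bound, except with probability $e^{-k/32}$,

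$$
\sum_{j\in D}y_j\ge\min\Big\{\frac12,\ \frac k8(nk)^{-1/4}\Big\}.
$$

The two cases together give the next lemma.

**Lemma 2 (Reference state).** *From $k$ copies of $y$ one obtains a classical description of a unit vector $\chi$ with $\langle\chi|y\rangle\ge1/(2\sqrt n)$. With probability at least $1-e^{-k/32}$,*

$$
\langle\chi|y\rangle\ge a_k:=\tfrac1{16}\min\{k^{-1/2},(k/n)^{1/4}\}.
$$

### C. Small rotations toward a data point

Add a state $|\bot\rangle$ orthogonal to the data space, and define

$$
G_z=|z\rangle\langle\bot|-|\bot\rangle\langle z| .
$$

This operator is anti-Hermitian, with norm $\|z\|$. For a unit vector $z$, we have $e^{\pi G_z/2}|\bot\rangle=|z\rangle$.

A *rotation step* toward $y$, with angle $|\tau|\le1$, first generates classical random data. Depending on these data, it applies a unitary to the system and to some fresh copies of $y$. Let $V$ be the contraction on the system obtained by projecting those copies back onto $y$. This projection is used only in the analysis. We require

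$$
\mathbb E\,V=\mathbb I+\tau G_y+\mathcal O(\tau^2)\tag{1}
$$

in operator norm, with an absolute constant.

**From copies.** Apply Lemma 2 with $k=\lceil n^{1/3}\rceil$, and write $a=\langle\chi|y\rangle$. Then

$$
\mathbb E\,a^{-4}\le a_k^{-4}+16n^2e^{-k/32}=\mathcal O(n^{2/3}).
$$

The number $a$ is unknown, so we estimate $1/a$ by inverse binomial sampling [16]. Test copies of $y$ against $|\chi\rangle\langle\chi|$ until the first success, and let $J$ be the number of failures. Set

$$
g=\prod_{l=1}^J\Big(1+\frac1{2l}\Big),\qquad L=2J+1 .
$$

Here $g$ is the coefficient of $u^J$ in $(1-u)^{-3/2}$. Hence, for fixed $\chi$, we have $\mathbb E\,g=a^2\cdot a^{-3}=1/a$. The inequality $(1+\frac1{2l})^2\le\frac{2l+1}{2l-1}$ gives $g^2\le L$. Since $J$ is geometric, $\mathbb E\,L\le2/a^2$ and $\mathbb E\,L^2=\mathcal O(a^{-4})$.

We now use a variant of density matrix exponentiation [2, 9]. On the system and one copy, define

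$$
B=\sum_j|j\rangle\langle\bot|\otimes|\chi\rangle\langle j|,\qquad S=B-B^\dagger .
$$

Then $\|B\|=1$ and $(\mathbb I\otimes\langle y|)\,S\,(\mathbb I\otimes|y\rangle)=aG_y$. Apply $e^{\tau gS/L}$ with each of $L$ fresh copies. After projection, each application equals $e^{\tau gaG_y/L}+\mathcal O(\tau^2g^2/L^2)$. Therefore

$$
V=e^{\tau gaG_y}+\mathcal O(\tau^2)=\mathbb I+\tau ga\,G_y+\mathcal O\big(\tau^2(1+a^2L)\big).
$$

Averaging gives (1). The step uses $k+3J+2$ copies, a number with second moment $\mathcal O(n^{2/3})$.

**From queries.** Apply Lemma 2 with any $k$ such that $e^{-k/32}\le\tau^2$. The event $\langle\chi|y\rangle<a_k$ contributes only $\mathcal O(\tau^2)$ to (1), so assume that it does not occur.

If $U|0\rangle=|y\rangle$, then a gate conditioned on $|y\rangle\langle y|$ is obtained by conjugating a gate conditioned on $|0\rangle\langle0|$ with $U$. Further controls can be placed on the inner gate, so $U$ itself is never controlled. For each $j\ge1$, fixed-point amplitude amplification (Lemma 7) therefore gives a circuit $\mathcal A_j$, with $\mathcal O(j/a_k)$ queries, such that

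$$
y_j:=\mathcal A_j\chi\qquad\text{satisfies}\qquad\|y_j-y\|\le4^{-j}.
$$

We count its ancilla qubit as part of the system, and let $\mathcal A_j$ act trivially on $|\bot\rangle$. We can then implement $e^{\theta G_{y_j}}=\mathcal A_je^{\theta G_\chi}\mathcal A_j^\dagger$. Set $y_0=0$.

To avoid a logarithmic factor, we randomize the precision as in [17]. Draw $j\ge1$ with probability $2^{-j}$, put $\theta=2^j\tau$, and apply

$$
V=e^{\theta G_{y_j}}e^{-\theta G_{y_{j-1}}}=\mathbb I+\int_0^\theta e^{uG_{y_j}}\,G_{y_j-y_{j-1}}\,e^{-uG_{y_{j-1}}}\,du .
$$

This differs from $\mathbb I+\theta G_{y_j-y_{j-1}}$ by at most $\theta^2\|y_j-y_{j-1}\|\le5\tau^2$. The expectation of $\theta G_{y_j-y_{j-1}}$ telescopes to $\tau G_y$, which proves (1). We record both constructions.

**Lemma 3 (Rotation steps).** *A rotation step can be performed with a random number of copies whose second moment is $\mathcal O(n^{2/3})$. For any $k\ge64\ln(1/|\tau|)$, it can also be performed with $k$ copies and a random number of uncontrolled queries whose second moment is $\mathcal O(k+\sqrt{n/k})$.*

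### D. Preparing the principal component

We may assume $\epsilon\le1/2$. Suppose that Lemma 1 succeeds, and set

$$
A=\sum_i|\alpha_i|,\qquad M=\Big\lceil\frac2{\lambda\epsilon^2}\Big\rceil,\qquad\tau=\frac{\pi A}{2M}.
$$

Since $1/2\le A\le\sqrt{2/\lambda}$, we have $1/(2M)\le\tau\le1$ and $M\tau^2=\mathcal O(\epsilon^2)$.

Start in $|\bot\rangle$ and perform $M$ independent rounds, as in randomized Hamiltonian simulation [18]. In each round, draw $i$ with probability $|\alpha_i|/A$, and perform a rotation step toward $x^i$ with angle $\mathrm{sgn}(\alpha_i)\tau$. By (1), the mean operator of a round is $e^{\pi G_{\tilde v}/(2M)}+\mathcal O(\tau^2)$. By independence,

$$
\mathbb E[V_M\cdots V_1]=e^{\pi G_{\tilde v}/2}+\mathcal O(\epsilon^2).
$$

The unit vector $e^{\pi G_{\tilde v}/2}|\bot\rangle$ is within $\pi\epsilon/2$ of $v$, so their overlap has real part $1-\mathcal O(\epsilon^2)$. The output fidelity is thus at least

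$$
\mathbb E\,\big|\langle v|V_M\cdots V_1|\bot\rangle\big|^2\ \ge\ \big|\langle v|\,\mathbb E[V_M\cdots V_1]\,|\bot\rangle\big|^2=1-\mathcal O(\epsilon^2).
$$

If $Q^2$ bounds the second moment of the cost of one round, we abort before the total exceeds $2MQ$. By Chebyshev's inequality, this happens with probability at most $1/M\le\epsilon^2$. In the query model we take $k=\lceil n^{1/5}+64\ln(2M)\rceil$, so that $Q=\mathcal O(n^{1/5}+\log M)$. Rescaling $\epsilon$ by a constant gives our first result.

**Theorem 1 (Centered PCA without control).** *Centered PCA of nonnegative data can be solved with*

$$
\mathcal O\Big(\frac{n^{1/3}}{\lambda\epsilon^2}\Big)+\mathrm{poly}\Big(\frac1\gamma,\frac1\epsilon\Big)\ \text{copies},\qquad\text{or}\qquad\mathcal O\Big(\frac{n^{1/5}}{\lambda\epsilon^2}\Big)+\mathrm{poly}\Big(\frac1\gamma,\frac1\epsilon\Big)\ \text{uncontrolled queries}.
$$

*Neither bound depends on the number of data points.*

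## IV. Matching Lower Bounds

We construct a dataset whose principal component involves $K=\Theta(1/(\lambda\epsilon^2))$ unknown, nearly orthogonal states. We then show that the phase of each state must be paid for separately.

### A. The dataset

Let $\lambda\le1/4$, $\gamma\le\lambda/2$, $\epsilon\le1/100$ and $K=\lfloor1/(800\lambda\epsilon^2)\rfloor$. Then $K\ge12/\lambda$. The dataset has $2K$ equally likely points. Half of them are known:

$$
y^j=\sqrt{4\lambda}\,|0\rangle+\sqrt{1-4\lambda}\,|j\rangle,\qquad j=1,\dots,K .
$$

The others, $x^1,\dots,x^K$, lie in the span $\mathcal H$ of the remaining $n-K-1$ coordinates. Let $\Pi$ project onto $\mathcal H$, and put $\Delta=\sum_{j\ne l}\langle x^j|x^l\rangle\ge0$.

Let $\mu_y,\mu_x$ be the means of the two groups, and $C_y,C_x$ their covariance matrices. With $d=\mu_y-\mu_x$,

$$
C=\tfrac14dd^\dagger+C_0,\qquad C_0=\tfrac12(C_y+C_x).
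$$

Assume for now that $\Delta\le1$. The matrices $C_y$ and $C_x$ have orthogonal supports and norms at most $(1+\Delta)/K$. Hence $r_2\le\|C_0\|\le1/K\le\lambda/12$, while $r_1\ge\|d\|^2/4\ge\lambda$. The promise of Definition 1 therefore holds.

Next we locate $v$. By symmetry, $C_y\mu_y=0$. The numbers $\langle x^j|\mu_x\rangle$ lie in an interval of length $\Delta/K$ and average to $\|\mu_x\|^2$, so $\|C_x\mu_x\|\le2\Delta/K$. Thus $\|C_0d\|\le\Delta/K$. Using $\|d\|\ge K^{-1/2}$ and the gap, the part of $d/\|d\|$ orthogonal to $v$ has norm $\mathcal O(\sqrt K\Delta)$.

Write $w=\mu_y/\|\mu_y\|$, and define an acute angle $\phi$ by $1/\sin^2\phi=4\lambda(K-1)+2$. Then $d$ is proportional to

$$
v_0=\cos\phi\;w-\frac{\sin\phi}{\sqrt K}\sum_jx^j,\qquad\|v_0\|^2=1+\frac{\Delta\sin^2\phi}K .
$$

It follows that $\|vv^\dagger-v_0v_0^\dagger\|=\mathcal O(\sqrt K\Delta)$. Our choice of $K$ ensures

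$$
\sin\phi\ge10\epsilon,\qquad\cos\phi\ge0.98,\qquad\sin^2\phi\ge1/(K+1).
$$

A correct output satisfies $\|\omega-vv^\dagger\|\le\epsilon$ and $\mathrm{Tr}\,\Pi\omega\le2\|\Pi v\|^2+2\epsilon^2$ (see the Appendix). So, for any signs $h_j=\pm1$,

$$
\Big|\frac1{\sqrt K}\sum_jh_j\langle w|\omega|x^j\rangle+\frac{\sin\phi\cos\phi}K\sum_jh_j\Big|\le\epsilon+\mathcal O(\sqrt K\Delta),
$$

$$
\mathrm{Tr}\,\Pi\omega\le2\sin^2\phi+2\epsilon^2+\mathcal O(\sqrt K\Delta).
$$

When $\Delta>1$, both estimates hold trivially for every state $\omega$.

Now let the $x^j$ and $h_j$ be random, with $\mathbb E\,h_j\ge1/3$ and $\mathbb E\langle x^j|x^l\rangle\le cK^{-4}$ for $j\ne l$. The expected error terms are then $\mathcal O(c\sin^2\phi)$. For small $c$, this gives

$$
\Big|\mathbb E\,\frac1{\sqrt K}\sum_jh_j\langle w|\omega|x^j\rangle\Big|\ge\frac{\sin\phi}5,\qquad\mathbb E\,\mathrm{Tr}\,\Pi\omega\le4\sin^2\phi .
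$$

We summarize what a correct algorithm must achieve.

**Lemma 4 (Required coherence).** *There is an absolute constant $c>0$ with the following property. If $\mathbb E\,h_j\ge1/3$ and $\mathbb E\langle x^j|x^l\rangle\le cK^{-4}$ for all $j\neq l$, then the output of every correct algorithm satisfies*

$$
\Big|\mathbb E\sum_jh_j\langle w|\omega|x^j\rangle\Big|^2\ \ge\ \frac K{100}\,\mathbb E\,\mathrm{Tr}\,\Pi\omega\ >\ 0 .
$$

### B. Copies

For a function $f:\{1,\dots,s\}\to\{1,\dots,m\}$, define the nonnegative state

$$
|x_f\rangle=\frac1{\sqrt s}\sum_{b=1}^s|b,f(b)\rangle .
$$

Following [14], we purify a uniformly random $f$ in a register $(\mathbb C^m)^{\otimes s}$ with basis $|f\rangle$. On factor $b$, let $P_b$ project onto the uniform superposition, and let $Q_b=\mathbb I-P_b$. We call $\mathcal L=\sum_bQ_b$ the *level*, and write $\Lambda_{\le\ell}$ and $\Lambda_{<\ell}$ for its spectral projectors. The register starts at level zero.

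Supplying one copy applies the isometry

$$
X=\sum_f|f\rangle\langle f|\otimes|x_f\rangle=\frac1{\sqrt s}\sum_{b,u}E_{b,u}\otimes|b,u\rangle ,
$$

where $E_{b,u}$ is $|u\rangle\langle u|$ on factor $b$. Split $X=X^++X^0+X^-$ according to whether the level changes by $+1$, $0$ or $-1$. The raising part is obtained by replacing $E_{b,u}$ with $Q_bE_{b,u}P_b$. Since $E_{b,u}Q_bE_{b,u}=(1-1/m)E_{b,u}$,

$$
(X^+)^\dagger X^+=\Big(1-\frac1m\Big)\Big(1-\frac{\mathcal L}s\Big).
$$

Thus a copy fails to raise level $\ell$ with probability at most $1/m+\ell/s$. If a state has level at most $\ell$, only its top component can reach level $\ell+1$. As $X$ is an isometry, this proves the following.

**Lemma 5 (One more copy).** *We have $\|X^0\Lambda_{\le\ell}\|^2\le1/m+\ell/s$. If $\Psi$ has level at most $\ell$, possibly together with other registers, then*

$$
\|\Lambda_{\le\ell}X\Psi\|^2\le\|\Lambda_{<\ell}\Psi\|^2+\Big(\frac1m+\frac\ell s\Big)\|\Psi\|^2 .
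$$

Assume $K+1\le n/2$, and take $m=\lfloor(n/2)^{1/3}\rfloor$ and $s=m^2$. Let $x^j=x_{f_j}\in\mathcal H$ for independent random functions $f_j$. Each has its own register, isometry $X_j$ and projectors $\Lambda^j$. We have $\mathbb E\langle x^j|x^l\rangle=1/m$ for $j\ne l$, and we set all $h_j=1$.

Consider an algorithm using $k$ copies of the unknown points. Purify everything except the sequence $\mathbf i$ of requested indices. This gives unnormalized states $\Psi_{\mathbf i}$ with $\sum_{\mathbf i}\|\Psi_{\mathbf i}\|^2=1$. If $j$ occurs $k_j=k_j(\mathbf i)$ times in $\mathbf i$, then register $j$ has level at most $k_j$. We track the quantity

$$
\mathcal D=\sum_{\mathbf i}\ \sum_{j:\,k_j<m}\big\|\Lambda^j_{<k_j}\Psi_{\mathbf i}\big\|^2 ,
$$

which is initially zero. The algorithm's own operations, including the measurement that selects the next index, commute with the level projectors and leave $\mathcal D$ unchanged. A new copy affects only the term of the requested index. By Lemma 5, it increases $\mathcal D$ by at most $2/m$. Hence $\mathcal D\le2k/m$ at the end.

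In each sequence, at most $k/m$ indices have $k_j\ge m$. One more application of Lemma 5 gives

$$
\sum_{\mathbf i,j}\big\|\Lambda^j_{\le k_j}X_j\Psi_{\mathbf i}\big\|^2\le\frac{3k+2K}m .\tag{2}
$$

Put $\Lambda_{\mathbf i}=\prod_j\Lambda^j_{\le k_j}$, and let all the $X_j$ write into the same new register. The vectors $(\mathbb I-\Lambda_{\mathbf i})X_j\Psi_{\mathbf i}$ are orthogonal for different $j$, because each exceeds its level bound in register $j$ only. So, for $j\ne l$,

$$
\sum_{\mathbf i}\langle\Lambda_{\mathbf i}X_j\Psi_{\mathbf i},\Lambda_{\mathbf i}X_l\Psi_{\mathbf i}\rangle=\sum_{\mathbf i}\langle X_j\Psi_{\mathbf i},X_l\Psi_{\mathbf i}\rangle=\mathbb E\langle x^j|x^l\rangle=\frac1m .
$$

Combining this with (2), and writing $\bar X=\sum_jX_j$, we get

$$
\sum_{\mathbf i}\|\Lambda_{\mathbf i}\bar X\Psi_{\mathbf i}\|^2\le\frac{3(k+K^2)}m .
$$

Let $\Phi_{\mathbf i}$ be obtained from $\Psi_{\mathbf i}$ by applying $\langle w|$ to the output register. This contraction commutes with $\Lambda_{\mathbf i}\bar X$, so the same bound holds for $\Phi_{\mathbf i}$. Identifying the new register with the output register, and using $\Lambda_{\mathbf i}\Psi_{\mathbf i}=\Psi_{\mathbf i}$, we have

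$$
\mathbb E\sum_j\langle w|\omega|x^j\rangle=\sum_{\mathbf i}\langle\Pi\Psi_{\mathbf i},\bar X\Phi_{\mathbf i}\rangle=\sum_{\mathbf i}\langle\Pi\Psi_{\mathbf i},\Lambda_{\mathbf i}\bar X\Phi_{\mathbf i}\rangle .
$$

The Cauchy–Schwarz inequality now yields

$$
\Big|\mathbb E\sum_j\langle w|\omega|x^j\rangle\Big|^2\le\frac{3(k+K^2)}m\;\mathbb E\,\mathrm{Tr}\,\Pi\omega .\tag{3}
$$

### C. Uncontrolled queries

For queries we use states of many different sparsities, arranged so that every odd polynomial of low degree cancels. The placement of the sparsities follows the dual polynomial of [10].

Let $t\ge1$ be an integer with $n':=\dim\mathcal H\ge2^{17}t^5$. Let $p$ be an odd polynomial on $\mathbb R^{n'}$ of degree at most $2t-1$. Write $\bar p(s)$ for its average over the states $s^{-1/2}\sum_{j\in S}|j\rangle$ with $|S|=s$. A monomial of degree $d$ in $e\le d$ distinct variables has average

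$$
s^{-d/2}\,\frac{s(s-1)\cdots(s-e+1)}{n'(n'-1)\cdots(n'-e+1)} .
$$

Since $d$ is odd, $s^{t-1/2}\,\bar p(s)$ is a polynomial in $s$ of degree at most $2t-1$.

Put $o_j=2j-1$. We choose a central size, $t$ large sizes and $t$ small sizes:

$$
s_0=512t^3,\qquad s_j^+=64\,s_0\,o_j^2,\qquad s_j^-=\lfloor8t^3/o_j^2\rfloor,\qquad j=1,\dots,t .
$$

All of them lie between $1$ and $n'$. We first show that

$$
\prod_{l\ne j}\Big|1-\frac{s_j^+}{s_l^+}\Big|\ge\frac{\pi o_j}4,\qquad\prod_{l\ne j}\Big|1-\frac{s_l^-}{s_j^-}\Big|\ge\frac{\pi o_j}4 .\tag{4}
$$

Differentiating $\cos(\pi u/2)=\prod_{l\ge1}(1-u^2/o_l^2)$ at $u=o_j$ shows that the infinite product of $|1-o_j^2/o_l^2|$ over $l\ne j$ equals $\pi o_j/4$. Since $\sum_{l>t}o_l^{-2}\ge1/(4t+2)$, removing the factors with $l>t$ gives

$$
\prod_{l\le t,\ l\ne j}\Big|1-\frac{o_j^2}{o_l^2}\Big|\ge\frac{\pi o_j}4\exp\Big(\frac{o_j^2}{4t+2}\Big).\tag{5}
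$$

This proves the first bound in (4). For the second, rounding down changes the difference of two small sizes by at most one, and does not increase the denominator $s_j^-$. It therefore multiplies the $l$-th factor by at least $1-e_l$, where

$$
e_l=\frac{o_j^2o_l^2}{8t^3\,|o_j^2-o_l^2|}\le\frac{o_j^2o_l}{16t^3}\le\frac12 .
$$

As $\sum_{l\le t}o_l=t^2$, we have $\prod_{l\neq j}(1-e_l)\ge\exp(-o_j^2/(8t))$. The exponential in (5) absorbs this loss. This proves (4), and also shows that the small sizes are distinct.

Lagrange interpolation at the $2t$ noncentral sizes gives

$$
\bar p(s_0)=\sum_sW_s\,\bar p(s),\qquad W_s=\Big(\frac s{s_0}\Big)^{t-1/2}\prod_{s'\ne s}\frac{s_0-s'}{s-s'} .
$$

We bound the absolute values of the factors as follows.

- For $s=s_j^+$, each of the $t$ small sizes contributes at most $s_0/s$. Each other large size contributes at most $|1-s/s'|^{-1}$.
- For $s=s_j^-$, each large size contributes at most $1$. Each of the $t-1$ other small sizes contributes at most $(s_0/s)\,|1-s'/s|^{-1}$.

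In both cases, (4) gives

$$
|W_s|\le\min\Big\{\frac s{s_0},\frac{s_0}s\Big\}^{1/2}\frac4{\pi o_j}\le\frac1{2\pi o_j^2},\qquad\text{so}\qquad\sum_s|W_s|\le\frac\pi8<\frac12 .
$$

Assign weight $1$ to $s_0$ and weight $-W_s$ to each other size. Draw a size with probability proportional to the absolute value of its weight, and let $h$ be the sign of that weight. Let $x$ be the uniform superposition over a random set of that size. Then $\mathbb E[h\,p(x)]=0$ and $\mathbb E\,h\ge1/3$. Finally,

$$
\mathbb E\sqrt s\le\sqrt{s_0}\Big(\frac32+\frac4\pi\sum_{j\le t}\frac1{o_j}\Big)\le3\sqrt{s_0t},
$$

so $\|\mathbb E\,x\|^2=(\mathbb E\sqrt s)^2/n'\le1/t$. We have proved the following.

**Lemma 6 (Cancelling odd polynomials).** *If $n'\ge2^{17}t^5$, there is a random pair $(x,h)$, consisting of a nonnegative unit vector in $\mathbb R^{n'}$ and a sign, such that $\mathbb E\,h\ge1/3$, $\|\mathbb E\,x\|^2\le1/t$, and $\mathbb E[h\,p(x)]=0$ for every odd polynomial $p$ of degree at most $2t-1$.*

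Take $t=\lfloor(n/2^{18})^{1/5}\rfloor$, and draw the pairs $(x^j,h_j)$ independently from this distribution. Then $\mathbb E\langle x^j|x^l\rangle\le1/t$ for $j\ne l$. For a real unit vector $z\in\mathcal H$, the reflection

$$
R_z=\mathbb I-(|0\rangle-|z\rangle)(\langle0|-\langle z|)
$$

exchanges $|0\rangle$ and $|z\rangle$. Preparation oracles of this form, with a random phase, were used in [19]. Choose independent uniform signs $\xi_j$, and set

$$
U_j=\xi_jR_{\xi_jx^j}.
$$

Then $U_j|0\rangle=|x^j\rangle$ and $U_j^\dagger=U_j$. Because the queries are uncontrolled, the outer factor $\xi_j$ has no effect on the output.

Consider an algorithm with $T$ queries. Let $\omega_{\mathbf i}$ be its unnormalized output on the index sequence $\mathbf i$, averaged over the signs $\xi_j$. If $j$ occurs $T_j$ times in $\mathbf i$, the entries of $\omega_{\mathbf i}$ are polynomials in $x^j$ of degree at most $4T_j$. They are even, by the average over $\xi_j$.

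When $T_j<t/2$, the function $\langle w|\omega_{\mathbf i}|x^j\rangle$ is therefore an odd polynomial in $x^j$ of degree at most $2t-1$. By Lemma 6 and independence, its product with $h_j$ has mean zero. Hence

$$
\mathbb E\sum_jh_j\langle w|\omega|x^j\rangle=\mathbb E\sum_{\mathbf i}\langle w|\omega_{\mathbf i}|z_{\mathbf i}\rangle,\qquad z_{\mathbf i}=\sum_{j:\,T_j\ge t/2}h_jx^j .
$$

The last sum has at most $2T/t$ terms, so $\|z_{\mathbf i}\|^2\le2T/t+\Delta$. Positivity of $\omega_{\mathbf i}$ gives

$$
|\langle w|\omega_{\mathbf i}|z_{\mathbf i}\rangle|^2\le\mathrm{Tr}\,\omega_{\mathbf i}\cdot\mathrm{Tr}\,\Pi\omega_{\mathbf i}\cdot\|z_{\mathbf i}\|^2 .
$$

Applying Cauchy–Schwarz over $\mathbf i$, and then over the data, we obtain

$$
\Big|\mathbb E\sum_jh_j\langle w|\omega|x^j\rangle\Big|^2\le\frac{2T+K^2}t\;\mathbb E\,\mathrm{Tr}\,\Pi\omega .\tag{6}
$$

It remains to combine the estimates. If $n$ exceeds a sufficiently large constant times $K^{20}$, then Lemma 4 applies to both distributions, and $3K^2/m$ and $K^2/t$ are at most $K/200$. Comparing Lemma 4 with (3) gives $k\ge Km/600$. Comparing it with (6) gives $T\ge Kt/400$.

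**Theorem 2 (Optimality).** *There is an absolute constant $c_0$ such that the following holds for $\lambda\le1/4$, $\gamma\le\lambda/2$, $\epsilon\le1/100$ and $n\ge(\gamma\epsilon)^{-c_0}$. Centered PCA of nonnegative data requires*

$$
\Omega\Big(\frac{n^{1/3}}{\lambda\epsilon^2}\Big)\ \text{copies in the copy model},\qquad\Omega\Big(\frac{n^{1/5}}{\lambda\epsilon^2}\Big)\ \text{queries in the uncontrolled query model}.
$$

*The hard datasets have $\Theta(1/(\lambda\epsilon^2))$ points. In this range, both bounds of Theorem 1 are optimal up to constant factors.*

## V. Discussion and Extensions

### A. Mixing copies and queries, with a classical output

One might hope that the cost disappears when we only want a number rather than the state $v$. We now show that it does not, even when $k$ copies and $T$ queries are used together.

Let $n$ be a power of two, and let $1\le k+T\le n/16$. Write $\mathbb C^n=\mathbb C^2\otimes\mathbb C^s\otimes\mathbb C^{m+1}$, with

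$$
m=\Theta\big(\sqrt{n/(k+T)}\big),\qquad s=\Theta\big(\sqrt{n(k+T)}\big).
$$

Let $H$ be the Hadamard transform on the last factor. The vector $e=s^{-1/2}\sum_b|b,0\rangle$ is orthogonal to every $x_f$. For a random $f$ and a hidden sign $\xi$, take the two equally likely points

$$
x^1=|0\rangle\otimes x_f,\qquad x^2=|1\rangle\otimes(\mathbb I\otimes H)\frac{e+\xi x_f}{\sqrt2}.
$$

Both are nonnegative, since every entry of $(\mathbb I\otimes H)(e+\xi x_f)$ is a positive multiple of $1\pm1$. They are orthogonal, so $C=\frac12vv^\dagger$ with $v=(x^1-x^2)/\sqrt2$. For the product observable $O=\sigma_x\otimes\mathbb I\otimes H$,

$$
\langle v|O|v\rangle=-\xi/\sqrt2 .
$$

It therefore suffices to show that $\xi$ is hard to find.

Put $z=\xi x_f$, and now let $R_z=\mathbb I-(e-z)(e-z)^\dagger$. We take $U_1$ to prepare $|0\rangle\otimes e$ and then apply $\xi R_z$. We take $U_2$ to prepare $|1\rangle\otimes e$ and then apply $\exp(i\pi R_z/4)$, followed by $ee^\dagger-i(\mathbb I-ee^\dagger)$ and by $H$. Up to fixed unitaries and global phases, each query is $\exp(i\theta R_z)$ for a known $\theta$, and each copy is $z$ or $(e+z)/\sqrt2$.

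Discard these global phases, give the algorithm $k$ copies of each point in advance, and purify both the algorithm and $f$. Let $\Psi^\pm$ be the joint states for $\xi=\pm1$. Their level never exceeds $2(k+T)$. Define

$$
Z=(-1)^{\mathcal L},\qquad\eta^2=\frac1m+\frac{2(k+T)}s=\mathcal O\Big(\sqrt{\frac{k+T}n}\Big).
$$

Since $Z$ acts only on the purifying register, $\|Z\Psi^+-\Psi^-\|$ bounds the trace distance between the two averaged outputs.

Initially $\Psi^\pm=\sum_Sc_S(\pm1)^{|S|}\Psi_S$, where the unit vector $\Psi_S$ contains $x_f$ in the positions $S$ and $e$ elsewhere. Different sets $S$ occupy orthogonal subspaces of the workspace. By repeated use of Lemma 5, $\Psi_S$ has squared norm at most $2k\eta^2$ below level $|S|$. The initial value of $\|Z\Psi^+-\Psi^-\|$ is thus at most $\sqrt{8k}\,\eta$.

A purified query has the form $\cos\Theta\otimes\mathbb I+i\sin\Theta\otimes R^\pm$. Here $\Theta$ is a Hermitian operator on the workspace that records the angle, and $R^\pm=\mathbb I-(e\mp X)(e\mp X)^\dagger$. Set

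$$
Y=e+X,\qquad Y'=Z(e-X)Z=Y-2X^0 .
$$

Both operators have norm $\sqrt2$, and

$$
ZR^+Z-R^-=YY^\dagger-Y'Y'^\dagger=2X^0Y^\dagger+2Y'(X^0)^\dagger .
$$

By Lemma 5, and because $X^0$ preserves the level, this has norm at most $4\sqrt2\,\eta$ on the levels that occur before a query. Each query increases $\|Z\Psi^+-\Psi^-\|$ by at most this amount. The final trace distance is therefore at most

$$
\big(\sqrt{8k}+4\sqrt2\,T\big)\eta=\mathcal O\bigg(\Big[\frac{(k+T^2)^2(k+T)}n\Big]^{1/4}\bigg).\tag{7}
$$

Finding $\xi$ thus requires $(k+T^2)^2(k+T)=\Omega(n)$. This also holds trivially when $k+T>n/16$.

Conversely, fix $\lambda,\gamma,\epsilon$ and suppose that $(k+T^2)^2(k+T)\ge n$. Since queries produce copies, $\mathcal O(k+T)$ copies are available. If $(k+T)^3\ge n/4$, they suffice by Theorem 1. Otherwise $T^4(k+T)\ge n/4$, and we run Section III D with the second construction of Lemma 3, using $k+T+\mathcal O(1)$ copies per reference. This takes $\mathcal O\big((n/(k+T))^{1/4}\big)=\mathcal O(T)$ queries.

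**Theorem 3 (Tradeoff).** *Let $n$ be a power of two. Suppose that an algorithm uses $k$ copies and $T$ uncontrolled queries. Suppose that, for every pair of equally likely, orthogonal, nonnegative data points and every given product observable $O$ of norm one, it estimates $\langle v|O|v\rangle$ to within $1/2$ with probability at least $2/3$. Then*

$$
(k+T^2)^2(k+T)=\Omega(n).
$$

*Conversely, if $(k+T^2)^2(k+T)\ge n$, then for fixed $\lambda,\gamma,\epsilon$, centered PCA of any nonnegative dataset can be solved with $\mathcal O(k)$ copies and $\mathcal O(T)$ uncontrolled queries.*

### B. Consequence for preparing the covariance matrix

Suppose that a procedure implements a $\delta$-approximated block encoding of $\frac\pi8C$, up to error $\delta$ in diamond norm. On the dataset above, apply it to one copy of $x^1$, and measure $|\mathbf 0\rangle\langle\mathbf 0|\otimes O$. Since $Cx^1=v/(2\sqrt2)$, the expected outcome is

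$$
-\frac{\pi^2}{512\sqrt2}\,\xi+\mathcal O(\delta).
$$

For small $\delta$, this reveals $\xi$ with constant bias, and (7) gives the following.

**Corollary 1 (Covariance matrix preparation).** *Let $n$ be a power of two, and let $\delta$ be a sufficiently small absolute constant. Any such procedure for nonnegative data, using $k$ copies and $T$ uncontrolled queries, has $(k+T^2)^2(k+T)=\Omega(n)$. This holds even for $N=2$.*

### C. Comparison of access models

With controlled $U_i$ and $U_i^\dagger$, the rotation $e^{\tau G_{x^i}}$ takes two queries, so our algorithm becomes independent of the dimension.

Without inverses, uncontrolled queries are no better than copies at constant accuracy. Goldin [20] showed that $T$ forward queries to a Haar-random unitary preparing a given state can be simulated from $T$ copies, with trace distance error $\mathcal O(T/\sqrt n)$. Applying this to each of the two points in Section V A gives a lower bound of $\Omega(n^{1/3})$ forward queries.

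For nonnegative data and sufficiently small fixed $\lambda,\gamma,\epsilon$, the costs are therefore as follows.

| Access to the data | Cost of centered PCA |
|---|---|
| Controlled $U_i$ and $U_i^\dagger$, as in [1] | $\Theta(1)$ |
| Uncontrolled $U_i$ and $U_i^\dagger$ | $\Theta(n^{1/5})$ |
| Uncontrolled $U_i$ only | $\Theta(n^{1/3})$ |
| Copies of $x^i$ | $\Theta(n^{1/3})$ |

The dependence on $n$ comes from the eigenvector. Section III A estimates the eigenvalue $r_1$ from a number of copies that is independent of $n$.

## VI. Outlook and Conclusion

The two features of [1], a dimension-independent cost in copies and a full treatment of the centroid, cannot be combined in one algorithm, even for nonnegative data. In high dimension and in the parameter range of Theorem 2, the optimal costs are $\Theta(n^{1/3}/(\lambda\epsilon^2))$ copies and $\Theta(n^{1/5}/(\lambda\epsilon^2))$ uncontrolled queries. Nonnegativity determines every global phase, yet making use of these phases still requires resources exponential in the number of qubits.

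We have not optimized the additive term in Theorem 1, so the optimal dependence on the gap in low dimension remains open. Our hard datasets also consist of nearly orthogonal groups of points. When data points overlap substantially, they can serve as phase references for one another [9]. It would be useful to describe the cost of centering a particular dataset in terms of its overlaps.

## Appendix: Preliminaries

**Definition 2 (Block encoding [21]).** *A unitary $U$ is a $\delta$-approximated block encoding of $A$ if $\|(\langle\mathbf 0|\otimes\mathbb I)\,U\,(|\mathbf 0\rangle\otimes\mathbb I)-A\|\le\delta$.*

**Lemma 7 (Fixed-point amplitude amplification; special case of [21], Theorem 27).** *Let $\chi$ and $y$ be unit vectors such that $\langle y|\chi\rangle$ is real and at least $a>0$, and let $0<\delta\le1/2$. There is a circuit $\mathcal A$ with one ancilla qubit such that*

$$
\big\|\mathcal A|\chi\rangle|0\rangle-|y\rangle|0\rangle\big\|\le\delta .
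$$

*It consists of $\mathcal O(a^{-1}\log(1/\delta))$ single-qubit gates and NOT gates conditioned on $|\chi\rangle\langle\chi|$ or on $|y\rangle\langle y|$. The sequence of gates depends only on $a$ and $\delta$.*

The approximation in Lemma 7 holds between vectors, so it includes the global phase.

We also use three elementary facts.

1. For anti-Hermitian $A$ and $A'$, we have $\|e^A-\mathbb I-A\|\le\|A\|^2/2$ and $\|e^A-e^{A'}\|\le\|A-A'\|$.
2. The distance between two products of contractions is at most the sum of the distances between corresponding factors.
3. If $\langle v|\omega|v\rangle\ge1-\epsilon^2$, then $\|\omega-vv^\dagger\|\le\frac12\|\omega-vv^\dagger\|_1\le\epsilon$. Splitting a purification of $\omega$ into its parts along and orthogonal to $v$ also gives $\sqrt{\mathrm{Tr}\,\Pi\omega}\le\|\Pi v\|+\epsilon$ for every projector $\Pi$.
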